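# MULTIPLICATIVE DIFFUSIONS AS RANDOM ROTATIONS: A SHORT PROOF OF CONVERGENCE TO THE LATENT DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the convergence theorem of Gruhlke, Resseguier and Talla for diffusion models with skew-symmetric multiplicative noise. The theorem says that the Fokker-Planck equation is well posed and that its solution relaxes exponentially to a rotation-invariant latent distribution. We recover it in full, with the same explicit rate, by averaging twice over random rotations. The first average writes the solution as the mean of rotated copies of the data density. This makes parabolic theory and the gluing of solutions across spheres unnecessary. The second turns Parseval's identity on the circle into the sharp Poincaré inequality on the sphere, so no spectral result has to be quoted. The same proof scheme also covers a sparse tensor that violates the rank condition.

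## 1 INTRODUCTION

A score-based generative model reverses a noising process whose long-time law is easy to sample (Song et al., 2021). In the Multiplicative Score-based Generative Model (MSGM) of Gruhlke et al. (2026), the noise rotates each data point about the origin. The model rests on their Theorem 3.3.1, restated with an explicit rate as their Theorem D.5.1. This result identifies the latent distribution and shows that the forward process approaches it exponentially fast.

The original proof conditions on the norm and solves a parabolic equation on each sphere by general existence theory. It then assembles these solutions, and checks the equation, uniqueness and regularity again in $\mathbb R^d\setminus\{0\}$. The rate comes from an energy estimate and the known spectral gap of the sphere. We keep the energy estimate and replace the rest. Our contributions are as follows.

**A formula instead of an existence theory:** The forward flow is a random orthogonal matrix $U_s$, so the density is $p_s(x)=\mathbb E\,p_0(U_s^\top x)$. Its regularity is inherited from $p_0$, and one use of Itô's formula shows that it solves the Fokker-Planck equation. Ellipticity plays no role.

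**A chord inequality instead of spectral theory:** We obtain the sharp constant $d-1$ from the bound $|e^{ij\theta}-1|\le |j|\,|e^{i\theta}-1|$, applied on a random great circle.

**A self-contained proof at full strength:** Beyond calculus and integration, we use only unique solvability of linear stochastic differential equations (SDEs), Itô's formula, Parseval's identity and the Haar measure on the orthogonal group. Section A contains the entire proof.

## 2 MULTIPLICATIVE SCORE-BASED GENERATIVE MODEL

### 2.1 FORWARD SDE

Let $d\ge2$ and $D=\mathbb R^d\setminus\{0\}$. Given real $d\times d$ matrices $G^1,\dots,G^m$, set $\mathbf G(x)=[G^1x,\dots,G^mx]$. Gruhlke et al. (2026) take $m=d$, but any $m$ is allowed here. The forward process solves the Stratonovich SDE

$$dx_s=\sum_{k=1}^m G^kx_s\circ dB^k_s, \tag{2.1}$$

where $B$ is a standard Brownian motion independent of $x_0$. The two assumptions are:

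- **(A1) Skew-symmetry:** $(G^k)^\top=-G^k$ for all $k$.
- **(A2) Rank condition:** $\mathbf G(x)$ has rank $d-1$ at every $x\in D$.

### 2.2 FOKKER-PLANCK EQUATION

Write $n=x/\|x\|$, $\nabla_\perp=(I-nn^\top)\nabla$ and $\Sigma=\mathbf G\mathbf G^\top$. The equation under study is

$$\partial_su_s=Lu_s:=\nabla_\perp\cdot\left(\tfrac12\Sigma\,\nabla_\perp u_s\right)\quad\text{on }D. \tag{2.2}$$

We call $u$ a *solution* if $u$ and $\partial_su$ are continuous on $(0,\infty)\times D$, each $u_s$ belongs to $\mathcal C^2(D)$, and equation 2.2 holds pointwise. It *starts from* $p_0$ if $u_s\to p_0$ in $L^2$ on compact subsets of $D$ as $s\downarrow0$. This includes initial values attained continuously or in $L^2(D)$. We do not assume any link between equations 2.1 and 2.2. That link is part of Lemma 3.1.1.

## 3 CONVERGENCE BY RANDOM ROTATIONS

### 3.1 EXPLICIT SOLUTION

Since equation 2.1 is linear, $x_s=U_sx_0$, where

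$$dU_s=\sum_kG^kU_s\circ dB_s^k,\qquad U_0=I. \tag{3.1}$$

**Lemma 3.1.1.** *Assume A1, and let $x_0$ have a density $p_0\in\mathcal C^2(D)$. Then $U_s$ is orthogonal and $x_s$ has the density*

$$p_s(x)=\mathbb E\,p_0(U_s^\top x). \tag{3.2}$$

*This function is continuous on $[0,\infty)\times D$ and is a solution of equation 2.2.*

Section A.2 gives the proof.

### 3.2 VARIANCE ON EACH SPHERE

Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$. For $r>0$, define

$$\langle f\rangle_r=\int f(r\omega)\,d\sigma(\omega),\qquad \operatorname{Var}_r(f)=\langle f^2\rangle_r-\langle f\rangle_r^2 .$$

**Lemma 3.2.1.** *For all $f\in\mathcal C^1(D)$ and $r>0$,*

$$(d-1)\operatorname{Var}_r(f)\le r^2\big\langle\|\nabla_\perp f\|^2\big\rangle_r. \tag{3.3}$$

This is the classical Poincaré inequality. Because it carries the rate, we prove it in Section A.3.

### 3.3 NON-GAUSSIAN LATENT SPACE

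Let $p_{|\cdot|}$ be the density of $\|x_0\|$. In polar coordinates, $p_{|\cdot|}(r)=|\mathbb S^{d-1}|\,r^{d-1}\langle p_0\rangle_r$. The latent density of MSGM is therefore the spherical mean of the data density:

$$p_\infty(x):=\frac{p_{|\cdot|}(\|x\|)}{\|x\|^{d-1}\,|\mathbb S^{d-1}|}=\langle p_0\rangle_{\|x\|}. \tag{3.4}$$

**Theorem 3.3.1** (Gruhlke et al., 2026)**.** *Assume A1 and A2, and let $x_0$ have a density $p_0\in\mathcal C^2(D)$.*

1. *Equation 2.2 has exactly one solution starting from $p_0$, namely the density $p_s$ of $x_s$. If $p_0\in L^2(D)$, then $p_s\in\mathcal C^2(D)\cap L^2(D)$ for every $s>0$.*
2. *The density $p_\infty$ is stationary.*
3. *The constant*
$$\alpha=(d-1)\min\big\{\|\mathbf G(x)^\top y\|^2:\ x,y\in\mathbb S^{d-1},\ x\perp y\big\} \tag{3.5}$$
*is positive, and for all $s\geq 0$,*
$$\|p_s-p_\infty\|_{L^2(\mathbb R^d)}^2\le e^{-\alpha s}\,\|p_0-p_\infty\|_{L^2(\mathbb R^d)}^2. \tag{3.6}$$
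*Both sides are finite if $p_0\in L^2(D)$.*
4. *As $s\to\infty$, the law of $(\|x_s\|,\,x_s/\|x_s\|)$ converges in total variation to $p_{|\cdot|}(r)\,dr\otimes\sigma$. Thus norm and direction are asymptotically independent.*

Section A.4 gives the proof.

**Remark 1.** The hypothesis $p_0\in L^2$ is implicit in the original statement and is used in its proof (Gruhlke et al., 2026, equation D.121). The conclusion $p_s\in L^2$ can fail without it: the density proportional to $\|x\|^{-d/2}e^{-\|x\|}$ is smooth on $D$, stationary, and not square integrable.

## 4 RELATED WORKS

The closest work is Gruhlke et al. (2026, Sections D.4 and D.5), which contains the only earlier proof of the full theorem that we know. The statement and the rate are theirs. So is the application to this model of the standard energy, Poincaré and Grönwall argument, which we retain.

Equation 3.2 is an instance of the method of stochastic characteristics (Kunita, 1997), and of the action of a convolution semigroup on a Lie group (Hunt, 1956). Linear SDEs with skew-symmetric coefficients, together with the sum-of-squares form of their generator, appear in Larsson & Pulido (2017, Corollary 4.4). Liao (2004) proves exponential convergence to Haar measure for Lévy processes on compact Lie groups by means of the Peter-Weyl theorem.

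The chord inequality in equation A.4 is Theorem 2.2 of Abrams et al. (2003), who build on Lükő (1966), and we use their Fourier proof. Bounding a variance along a path between two independent points is an old idea. One example is the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986). We have not seen the chord inequality used in this way to get the sharp constant on the sphere, although so short an argument may have been noticed before. Section B uses the comparison method of Diaconis & Saloff-Coste (1993).

## 5 CONCLUSION AND DISCUSSION

We have reduced the convergence theorem of MSGM to an explicit formula, a one-dimensional inequality and an energy identity. Section C compares the two proofs step by step.

The rank condition enters only through equation A.6. Existence, regularity and uniqueness therefore hold under A1 alone. For the local sparse tensor, whose analysis Gruhlke et al. (2026, Section K.1.1) postpone, Section B verifies equation A.6 directly. The rate found there is crude, and we have not tried to optimize it.

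Our method transports the regularity of $p_0$, which is all the theorem requires. It does not show that rough data become smooth in the angular variable.

# Appendix

## A THE FOKKER-PLANCK EQUATION AND ITS CONVERGENCE

### A.1 THE OPERATOR AS A SUM OF SQUARES

Assume A1. For $f\in\mathcal C^2(D)$, set

$$X_kf(x)=G^kx\cdot\nabla f(x)=\tfrac{d}{dt}\big|_{t=0}f(e^{tG^k}x).$$

Since $G^kx\perp x$, we also have $X_kf=G^kx\cdot\nabla_\perp f$. Hence the field $F=\Sigma\nabla_\perp f$ equals $\sum_k(X_kf)\,G^kx$.

This field is orthogonal to $n$, and $n$ is constant along rays, so $\nabla\cdot F-\nabla_\perp\cdot F=n\cdot(n\cdot\nabla)F=0$. As $\nabla\cdot(G^kx)=\operatorname{tr}G^k=0$, we get

$$L=\tfrac12\sum_kX_k^2. \tag{A.1}$$

The rotations $e^{tG^k}$ preserve $\sigma$, so $\langle X_kh\rangle_r=0$ for every $h\in\mathcal C^1(D)$. Taking $h=X_kf$ and $h=fX_kf$ gives

$$\langle Lf\rangle_r=0,\qquad 2\langle fLf\rangle_r=-\sum_k\big\langle(X_kf)^2\big\rangle_r. \tag{A.2}$$

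### A.2 PROOF OF LEMMA 3.1.1: EXPLICIT SOLUTION

*Proof.* The Stratonovich product rule and A1 give $d(U_s^\top U_s)=0$, so $V_s:=U_s^\top$ is orthogonal. Conditionally on $B$, the vector $U_sx_0$ thus has the density $q_s(x)=p_0(V_sx)$. Its unconditional density is $p_s=\mathbb Eq_s$.

Transposing the Itô form of equation 3.1 yields

$$dV_s=-\sum_kV_sG^k\,dB_s^k+\tfrac12\sum_kV_s(G^k)^2\,ds.$$

By the ordinary chain rule in $x$,

$$\begin{aligned}
X_kq_s(x)&=\nabla p_0(V_sx)\cdot V_sG^kx,\\
X_k^2q_s(x)&=\nabla p_0(V_sx)\cdot V_s(G^k)^2x+(V_sG^kx)^\top\nabla^2p_0(V_sx)\,V_sG^kx.
\end{aligned}$$

For fixed $x\in D$, Itô's formula for $p_0(V_sx)$ therefore reads

$$q_s(x)=p_0(x)-\sum_k\int_0^sX_kq_t(x)\,dB_t^k+\int_0^sLq_t(x)\,dt. \tag{A.3}$$

The functions $q_s$, $\nabla q_s$ and $\nabla^2q_s$ are continuous in $(s,x)$. Because $V_s$ is orthogonal, they are bounded by a deterministic constant, uniformly in $s$, on each annulus $0<a\le\|x\|\le b$.

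Consequently the stochastic integrals have mean zero, and we may differentiate twice in $x$ under $\mathbb E$. By dominated convergence, $p_s$, $\nabla p_s$ and $\nabla^2p_s$ are continuous on $[0,\infty)\times D$. Taking expectations in equation A.3 gives $p_s=p_0+\int_0^sLp_t\,dt$, as required. $\square$

### A.3 PROOF OF LEMMA 3.2.1: FROM THE CIRCLE TO THE SPHERE

*Proof.* By scaling we may take $r=1$. Let $g$ be a $2\pi$-periodic $\mathcal C^1$ function with Fourier coefficients $c_j$. Those of $g(\cdot+\theta)-g$ are $(e^{ij\theta}-1)c_j$, and those of $g'$ are $ijc_j$. The triangle inequality gives $|e^{ij\theta}-1|\le|j|\,|e^{i\theta}-1|$, so by Parseval's identity

$$\int_0^{2\pi}\big(g(t+\theta)-g(t)\big)^2dt\le|e^{i\theta}-1|^2\int_0^{2\pi}g'(t)^2\,dt. \tag{A.4}$$

Fix $x,y\in\mathbb S^{d-1}$. Choose a unit-speed great circle $\gamma$ and an angle $\theta$ with $\gamma(0)=x$ and $\gamma(\theta)=y$. Then $|e^{i\theta}-1|=\|x-y\|$. Let $R$ be Haar distributed on $O(d)$, and take $g(t)=f(R\gamma(t))$.

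For unit vectors $a,b$, the law of $(Ra,Rb)$ depends only on $a\cdot b$. With $e_1,\dots,e_d$ the canonical basis, it follows that for every $t$,

$$\mathbb E\big(g(t+\theta)-g(t)\big)^2=\mathbb E\big(f(Rx)-f(Ry)\big)^2,$$

$$\mathbb E\,g'(t)^2=\frac1{d-1}\sum_{l=2}^d\mathbb E\big(Re_l\cdot\nabla f(Re_1)\big)^2=\frac{\langle\|\nabla_\perp f\|^2\rangle_1}{d-1}.$$

In the second line we used that $(\gamma(t),\gamma'(t))$ and each $(e_1,e_l)$ are orthonormal pairs, and that $Re_2,\dots,Re_d$ form an orthonormal basis of $(Re_1)^\perp$. The expectation of equation A.4 is thus

$$\mathbb E\big(f(Rx)-f(Ry)\big)^2\le\|x-y\|^2\,\frac{\langle\|\nabla_\perp f\|^2\rangle_1}{d-1}. \tag{A.5}$$

Integrate in $(x,y)$ against $\sigma\otimes\sigma$. The left side becomes $2\operatorname{Var}_1(f)$, since each $R$ preserves $\sigma$. On the right, $\|x-y\|^2=2-2\,x\cdot y$ has mean $2$. $\square$

### A.4 PROOF OF THEOREM 3.3.1: CONVERGENCE

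*Proof.* Set $\kappa=\alpha/(d-1)$. By A1 and A2, the kernel of $\mathbf G(x)^\top$ is $\mathbb Rx$ for $x\in D$, so $\kappa>0$ by compactness. By homogeneity,

$$\sum_k(X_kf)^2=\|\mathbf G(x)^\top\nabla_\perp f\|^2\ge\kappa\,\|x\|^2\,\|\nabla_\perp f\|^2.$$

Lemma 3.2.1 then gives, for all $f\in\mathcal C^1(D)$ and $r>0$,

$$\sum_k\big\langle(X_kf)^2\big\rangle_r\ge\alpha\operatorname{Var}_r(f). \tag{A.6}$$

By equation A.2, every solution $w$ satisfies, for $s,r>0$,

$$\frac d{ds}\langle w_s\rangle_r=0,\qquad\frac d{ds}\langle w_s^2\rangle_r=-\sum_k\big\langle(X_kw_s)^2\big\rangle_r\le0. \tag{A.7}$$

Below, integration over radii is against $|\mathbb S^{d-1}|\,r^{d-1}dr$.

*Existence and regularity.* Lemma 3.1.1 provides the solution $p$. Equation A.7 gives $\langle p_s^2\rangle_r\le\langle p_0^2\rangle_r$, and integration over radii gives $\|p_s\|_{L^2}\le\|p_0\|_{L^2}$.

*Uniqueness.* Let $w$ be the difference of two solutions starting from $p_0$. Its $L^2$ norm on any annulus $0<a\le\|x\|\le b$ is nonincreasing by equation A.7, and tends to $0$ as $s\downarrow0$. Hence $w=0$.

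*Invariant distribution.* By equation 3.4, $p_\infty$ is a radial probability density of class $\mathcal C^2(D)$. So $\nabla_\perp p_\infty=0$ and $Lp_\infty=0$.

*Convergence.* The solution $w_s=p_s-p_\infty$ has mean zero on every sphere at $s=0$, and hence at all times. Equations A.6 and A.7 give $\frac d{ds}\langle w_s^2\rangle_r\le-\alpha\langle w_s^2\rangle_r$. Therefore

$$\langle w_s^2\rangle_r\le e^{-\alpha s}\langle w_0^2\rangle_r\qquad\text{for every }r>0. \tag{A.8}$$

Integration over radii yields equation 3.6. The finiteness claim follows from $\langle w_0^2\rangle_r=\operatorname{Var}_r(p_0)\le\langle p_0^2\rangle_r$.

*Independence.* By equation A.8 and the Cauchy-Schwarz inequality, $\langle|w_s|\rangle_r\to0$ for every $r$. Moreover $\langle|w_s|\rangle_r\le\langle p_s+p_\infty\rangle_r=2\langle p_0\rangle_r$, whose integral over radii is $2$. Dominated convergence gives $\|p_s-p_\infty\|_{L^1}\to0$. Under $p_\infty$, norm and direction have the law $p_{|\cdot|}(r)\,dr\otimes\sigma$, which proves the last claim. $\square$

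## B GOING BEYOND THE RANK CONDITION

This section is not needed for Theorem 3.3.1. The local sparse tensor of Gruhlke et al. (2026, Section K.2.2) is $G^k=e_ke_{k+1}^\top-e_{k+1}e_k^\top$ for $1\le k\le d$, with indices modulo $d$. For $d\ge4$ it violates A2, because $\mathbf G(e_1)$ has rank $2$.

**Proposition B.1.** *For this tensor and $d\geq4$, all conclusions of Theorem 3.3.1 hold with equation 3.5 replaced by $\alpha=2/(\pi N)^2$, where $N=d(d-1)/2$.*

*Proof.* Only equation A.6 needs checking. Every $R\in SO(d)$ is a product of $N$ factors $e^{tG^k}$ with $|t|\le\pi$. This is Givens elimination: rotate the first column to $e_1$ in the planes $(d-1,d),\dots,(1,2)$, then repeat on the remaining block.

The seminorm $|h|_r=\langle h^2\rangle_r^{1/2}$ is rotation invariant. Integrating the derivative in $t$ therefore gives $|f\circ e^{tG^k}-f|_r\le|t|\,|X_kf|_r$. Telescoping over the $N$ factors, we obtain

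$$|f\circ R-f|_r^2\le(\pi N)^2\max_k|X_kf|_r^2\le(\pi N)^2\sum_k\big\langle(X_kf)^2\big\rangle_r.$$

The Haar average of the left side over $SO(d)$ is $2\operatorname{Var}_r(f)$. $\square$

## C SUMMARIZED COMPARISON OF THE TWO PROOFS

| Step | Gruhlke et al. (2026) | This paper |
|---|---|---|
| Existence | Parabolic theory on each sphere, then assembly and verification on $D$ | Equation 3.2 and Itô's formula |
| Regularity | Parabolic theory for the direction, with the radial density treated separately | Differentiation under $\mathbb E$, in all variables at once |
| Uniqueness | Factorization of a second solution, then parabolic uniqueness | The sign in equation A.7 |
| Constant $d-1$ | Quoted Poincaré inequality | Proved from Parseval's identity |
| Decay | Energy estimate for conditional densities, then recombination | The same estimate, applied directly to $p_s-p_\infty$ |
| Use of A2 | Well-posedness and rate | Equation A.6 only |
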